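# Long-run collusion among fast Q-learning agents in symmetric Cournot oligopoly models with arbitrary marginal cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study identical Q-learning firms without a memory that choose quantities by a logit rule in a repeated Cournot game. Marginal cost is any nonnegative constant, demand satisfies a standard regularity condition, and the production levels form an equally spaced grid containing the Walrasian level. Experimentation vanishes, and the learning rate is one or close to one (how close depends on the game and the grid). For any number of firms and every sufficiently fine grid, we prove that each firm earns more than its Nash profit in almost all periods, by a margin that does not shrink with the grid spacing. With many firms, a fine grid and concave demand, each firm earns nearly its full share of the monopoly profit. The proofs rest on an exact balance equation that links individual Q-learning to relative profits and to the Walrasian outcome.

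*JEL classification:* C73; D43; D83

*Keywords:* Collusion; Cournot oligopoly; Q-learning; Stochastic stability

## 1. Introduction

Waltman and Kaymak (2008) found by simulation that Q-learning firms in a Cournot market restrict their output, even when they cannot remember past play and so cannot punish each other. They proved a corresponding theorem for two firms and two production levels. They also suggested, on informal grounds, that a larger number of firms is no obstacle to collusion.

The two-level model leaves out the main difficulty. In a full Cournot game, a firm can respond optimally to a collusive rival, act as a Stackelberg leader, or drive the price below cost. Every production level also carries a Q-value inherited from the last time it was tried, so the number of states grows exponentially with the number of levels. To our knowledge, it has remained open whether the simulated collusion is a long-run property of the learning model or a result of stopping too early.

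We answer this question for fast learners, leaving the learning rule unchanged. Firms are identical, marginal cost is constant, demand is regular, and the grid of production levels contains the Walrasian level. The following statements hold in almost all periods, in the limit of vanishing experimentation and for all initial Q-values.

1. With linear demand and any number of firms, every firm earns strictly more than its Nash profit, provided that some production level lies strictly between the collusive and the Nash level.
2. With general regular demand and any number of firms, every firm exceeds its Nash profit by a fixed margin on all sufficiently fine grids.
3. With concave demand and a fine grid, joint profit approaches the monopoly profit as the number of firms grows. Joint profit in the Nash equilibrium tends to zero in the same limit.

The main restriction is that the learning rate must be one or sufficiently close to one. The permitted interval depends on the game and on the grid.

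Section 2 reviews earlier work. Sections 3 and 4 describe the learning rule and the market. Section 5 states and explains the results, Section 6 gives two extensions, and Section 7 concludes. The proofs are in the appendices.

## 2. Related research

The closest results concern games with two actions. Waltman and Kaymak (2007, 2008) give conditions under which two logit Q-learners cooperate in a prisoner's dilemma. Dolgopolov (2024) characterizes the stochastically stable outcomes of that game in terms of its payoffs and the learning rate. His result shows that some condition on the learning rate is needed even there.

For games with many actions, Xu and Zhao (2026) prove that two memoryless $\varepsilon$-greedy learners select the Nash equilibrium in a class of Bertrand games. They report a companion result for Cournot competition. They explicitly set aside logit experimentation with more than two actions, which is the case treated here. Banchio and Mantegazza (2022) explain memoryless collusion through a continuous-time approximation for small learning rates.

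Another literature follows the simulations of Calvano et al. (2020) and considers learners with a memory. Its analytical results include convergence to collusion under self-play (Bertrand et al., 2023) and from suitable initial conditions (Askenazi-Golan et al., 2024). Long-run Cournot collusion has been proved for other learning rules, such as trial and error (Huck et al., 2004a) and belief testing (Wang and Wu, 2026). In the latter model, as in ours, the firm that is worst off experiments most.

Two ideas in our proofs have antecedents. First, a learner avoids an action after a bad experience and is therefore slow to correct its estimate. Denrell and March (2001) and Denrell (2007) study this effect for a single agent, and our balance equation is a strategic counterpart of the long-run choice formulas in that literature. Second, a larger producer earns more than a smaller one whenever price exceeds cost. This fact drives imitation toward the Walrasian outcome (Schaffer, 1989; Vega-Redondo, 1997). For imitators with a memory, Alós-Ferrer (2004) obtains the interval between the Nash and Walrasian levels. The same interval appears in Theorem 4, although our firms never observe each other.

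## 3. Q-learning

There are $n\ge2$ firms with a common finite set $A$ of production levels. Firm $i$ keeps a value $Q_i(b)$ for each $b\in A$. In each period the firms choose independently, with

$$\Pr(a_i=b)=\frac{\exp(Q_i(b)/\beta)}{\sum_{b'\in A}\exp(Q_i(b')/\beta)}. \tag{1}$$

If the profile $a=(a_1,\dots,a_n)$ is played, firm $i$ earns $\pi_i(a)$ and sets

$$Q_i(a_i)\leftarrow(1-\alpha)Q_i(a_i)+\alpha\pi_i(a). \tag{2}$$

Its other Q-values do not change. Here $\alpha\in(0,1]$ is the learning rate and $\beta>0$ is the experimentation tendency. This is the memoryless model of Waltman and Kaymak (2008). As in their theorem, we take long-run proportions at fixed $\beta$ and then let $\beta$ tend to zero.

**Definition.** The firms *secure* the profit $P$ if there is an $\alpha_0<1$ with the following property. For every $\alpha\in(\alpha_0,1]$, every $\varepsilon>0$, all sufficiently small $\beta$ and all initial Q-values, almost surely

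$$\limsup_{T\to\infty}\frac1T\,\#\{t<T:\text{ some firm earns less than }P\text{ in period }t\}\le\varepsilon .$$

The number $\alpha_0$ may depend on the game, including $n$ and $A$.

## 4. Cournot oligopoly model

Profits are

$$\pi_i(a)=a_i\Big(p\Big(\sum_j a_j\Big)-w\Big), \tag{3}$$

where $w\ge0$ is marginal cost. We make two assumptions throughout.

*Demand.* There is a $Y_W>0$ with $p(Y_W)=w$ and $p(Y)\le w$ for $Y\ge Y_W$. On $[0,Y_W]$, the function $p$ is twice continuously differentiable, with

$$p'(Y)<0,\qquad p'(Y)+Yp''(Y)\le0. \tag{4}$$

*Production levels.* The set $A=\{0,h,2h,\dots,q_{\max}\}$ contains the Walrasian level $q_W=Y_W/n$, and $q_W\ge2h$. The level $q_{\max}\ge q_W$ is arbitrary, so large losses may be possible.

Write $[x]$ for the profile $(x,\dots,x)$. Let $\pi(b;x)$ be the profit from producing $b$ when every rival produces $x$, and put $\ell(x)=\pi(x;x)$. By (4), the game with continuous quantities has a unique symmetric Nash equilibrium with level $q_N\in(0,q_W)$. We write $\pi_N=\ell(q_N)$. The level $q_N$ need not belong to $A$.

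The *linear model* has $p(Y)=\max(u-vY,0)$ with $u>w$ and $v>0$. In it, $q_N=(u-w)/(v(n+1))$, and joint profit is maximal when each firm produces $q_M=(u-w)/(2vn)$.

## 5. Analytical results

The first result gives an explicit bound.

**Theorem 1.** *In the linear model, let $q_C$ be the largest level in $A$ that is strictly below $q_N$. If $q_C>q_M$, the firms secure*

$$\pi_N+2nv(q_N-q_C)(q_C-q_M)>\pi_N .$$

For two firms, $q_M<q_C<q_N$ is the condition on production levels imposed by Waltman and Kaymak (2008). For fast learners it therefore remains sufficient with any number of firms and a whole grid of alternatives.

Their simulated market satisfies our assumptions for $n=2,3,4,6$. Theorem 1 gives joint profits of at least 304, 279, 223 and 179, against Nash values of 288, 243, 207.4 and 158.7. Their simulations with $\alpha=1$, which use a decreasing $\beta$, give 314.3, 303.7, 293.2 and 289.1.

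The margin in Theorem 1 tends to zero with $h$. The next result shows that the true margin does not.

**Theorem 2.** *Fix the demand function, the marginal cost and $n\ge2$. There are $\varepsilon>0$ and $h_0>0$ such that the firms secure $\pi_N+\varepsilon$ on every grid of Section 4 with $h\le h_0$.*

For the third result, define

$$\Pi^*=\max\{Y(p(Y)-w):Y_W/2\le Y\le Y_W\}.$$

**Theorem 3.** *Fix the demand function and the marginal cost. For every $\varepsilon>0$ there are $n_0$ and $K_0$ such that the firms secure $(1-\varepsilon)\Pi^*/n$ whenever $n\ge n_0$ and the grid of Section 4 satisfies $q_W/h\ge K_0$.*

If $p$ is concave on $[0,Y_W]$, as in the linear model, then $\Pi^*$ is the monopoly profit. Indeed, concavity gives $p(Y)-w\ge-p'(Y)(Y_W-Y)$, so joint profit increases up to $Y_W/2$.

In general, $\Pi^*$ exceeds 94% of the monopoly profit. By (4), $p$ is concave in $\ln Y$. If the monopoly output is $e^{-r}Y_W$ with $r>\ln2$, the ratio of the two profits is therefore at least $e^r\ln2/(2r)\ge(e\ln2)/2>0.94$.

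The last theorem describes the mechanism behind these results.

**Theorem 4.** *Let $\alpha=1$, and let $\mu(a)$ be the long-run frequency of the profile $a$. There is a number $C=C(\beta)>0$ such that*

$$\sum_{a:\,a_i=b}\mu(a)\,e^{-\pi_i(a)/\beta}=C\qquad\text{for all }i\text{ and all }b\in A. \tag{5}$$

*In particular, $\mu(a)\le C\exp(\min_i\pi_i(a)/\beta)$. For each $x\in A$ with $q_N\le x\le q_W$, the profile $[x]$ attains this bound up to a factor that stays bounded as $\beta\to0$.*

The argument runs as follows. Give each firm a clock that advances in each period by the reciprocal of the denominator in (1). A level that has just earned $\pi$ is then set aside for about $e^{-\pi/\beta}$ units of that firm's time. Low profits make a clock run fast.

While the price exceeds cost, the smallest producer earns least. The firm with the fastest clock can therefore set aside the highest level in use for long only if its rivals produce that level at the same moment. This forces all firms to drop high levels together. They first drop $q_W$, then the next level, and so on down to $q_N$. Each stage repeats many times before the levels dropped earlier return, which gives Theorem 4. One joint experiment below $q_N$ then gives Theorem 1.

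On a fine grid, a further step is needed. Before the firms can settle on a low output, each must become pessimistic about all the intermediate levels. This happens when it tries them while all its rivals produce a high level. We show that such episodes can occur for every firm and every intermediate level, at a total cost in probability whose exponent does not grow with the number of levels. With many firms, the exponent is of order $1/n^2$, while the gain from collusion is of order $1/n$. This gives Theorem 3.

## 6. Memory and price competition

Suppose that the firms observe a common memory state, which takes finitely many values and is determined by past play. Suppose also that they are myopic, so that they keep separate Q-values for each state and apply (1) and (2) to those of the current state.

**Proposition 1.** *Theorems 1–3 also hold for myopic firms with a common finite memory state.*

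This covers the myopic duopolists of Waltman and Kaymak (2008). It does not cover their firms with a memory when $n>2$, because those firms have different memory states.

Theorem 2 also has a counterpart for price competition. Let firm $i$ set a price $p_i$ and earn $p_i(1-p_i+\sigma\bar p_{-i})$, where $\bar p_{-i}$ is the mean price of its rivals and $0<\sigma<1$. The Nash price is $p_N=1/(2-\sigma)$. Put $p_W=1/(2-\sigma+\sigma/(n-1))$, which is below $p_N$.

**Proposition 2.** *Fix $n\ge2$ and $\sigma$, and let the available prices be $\{p_W,p_W+h,\dots\}\cap[p_W,1]$. There is an $\varepsilon>0$ such that, for all sufficiently small $h$, the firms secure their Nash profit plus $\varepsilon$.*

## 7. Conclusions

For fast logit Q-learners in the symmetric markets of Section 4, collusion is a long-run outcome under vanishing experimentation. It survives positive production costs, nonlinear demand and arbitrarily fine grids. With concave demand and a fine grid, it becomes nearly complete as the number of firms grows. Human subjects show the opposite pattern (Huck et al., 2004b), so these results are more relevant to algorithms than to people.

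Our profit bounds do not identify the exact outcome for a fixed number of firms, and they say nothing about how long it takes to get there. We have also not shown that one learning rate below one works for all grids. Small learning rates, substantially asymmetric firms and forward-looking firms remain open.

## Appendix A. Proofs of Theorems 1–4

We first state the properties that we need and derive the theorems from them. The properties are proved in Appendix B.

### A.1. Preliminaries

The game has three features.

**(G1)** On $[0,q_W]^n$, a firm's profit is nonincreasing in each rival's level.

**(G2)** In a profile in $[0,q_W]^n$, a firm with the lowest profit has the lowest level.

**(G3)** There is a $\rho\in(0,1]$ such that $\pi(b;x)>\ell(x)$ whenever $q_N<x\le q_W$ and $q_N-\rho(x-q_N)\le b<x$.

The first two are immediate, since the price exceeds $w$ on $[0,q_W]^n$ except at $[q_W]$.

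For (G3), consider $\partial\pi(b;x)/\partial b$ on $[0,q_W]^2$. It vanishes at $b=x=q_N$. By (4), it is nonincreasing in $x$, and its derivative in $b$ lies in some interval $[-L_2,-L_1]$ with $L_1>0$. This proves (G3) for $b\ge q_N$. For $0\le b<q_N$, integration gives

$$\pi(b;x)-\ell(x)\ge\tfrac12L_1(x-q_N)^2-\tfrac12L_2(q_N-b)^2,$$

so any sufficiently small $\rho$ will do. In the linear model we may take $\rho=1$, because

$$\pi(b;x)-\ell(x)=v(x-b)\big(b-q_N+n(x-q_N)\big). \tag{A.1}$$

Unless stated otherwise, $\alpha=1$ from now on. A *state* lists all Q-values, each being one of the profits that its level can yield. The state space $\mathcal S$ is finite. Playing $[b]$ for every $b\in A$ leads from any state to one and the same state. The stationary distribution is therefore unique, and it is symmetric in the firms.

Put $z=e^{-1/\beta}$ and $k_i=1/\sum_b z^{-Q_i(b)}$. Firm $i$ produces $b$ with probability $k_iz^{-Q_i(b)}$. Let $C$ be the stationary mean of $k_i$.

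We write $f\gtrsim g$ if $f$ is at least a positive constant times $g$ for all small $z$, and $f\asymp g$ if also $g\gtrsim f$. The constant may depend on the game and the grid. Stationary probabilities, hitting probabilities and expected occupation times are rational functions of the transition probabilities. Each such quantity below therefore vanishes or is asymptotic to a constant times a real power of $z$, and any two can be compared. Define $c$ by $C\asymp z^c$.

We use the following **counting rule**. Call some transitions *marked*, and let $\varphi$ be the stationary probability of a marked transition that ends in the state $s$. Starting from $s$, let $R$ be the expected number of transitions of some given kind that are preceded by at most $m$ marked transitions. Then that kind has stationary probability at least $\varphi R/(m+1)$. The reason is that, along the stationary process, each transition is counted from at most $m+1$ starting points.

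### A.2. Four properties of the learning process

**Property 1.** *Equation (5) holds, and the firms secure $c$.*

**Property 2.** *For each $x\in A\cap[q_N,q_W]$ there is a state $s_x$ such that the stationary probability of playing $[x]$ and arriving in $s_x$ is $\gtrsim Cz^{-\ell(x)}$. In $s_x$, every firm $i$ has $Q_i(x)=\ell(x)$ and*

$$Q_i(b)\le\ell(x)\ \text{ for }b>x,\qquad Q_i(b)\ge\pi(b;x)\ \text{ for }q_N-\rho(x+h-q_N)\le b\le x .$$

*In $s_{q_W}$, every $Q_i(b)$ with $b\le q_W$ is the profit from $b$ in some profile in $[0,q_W]^n$.*

**Property 3.** *Let $y\in A$, $y<q_W$, $\lambda<\ell(y)$ and $\theta\ge0$. Start in a state in which every firm has $Q_i(y)\ge\lambda-\theta$ and $Q_i(b)\le\lambda$ for all $b>y$. The expected number of plays of $[y]$ before any level above $y$ is produced is $\gtrsim z^{\lambda-\ell(y)+n\theta}$.*

These properties combine as follows. Let $y<x$. Suppose that from $s_x$, with probability $\gtrsim z^B$ and with boundedly many plays of $[x]$, the process reaches a state to which Property 3 applies. The counting rule, with the plays of $[x]$ marked, gives

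$$1\ge\mu([y])\gtrsim Cz^{-\ell(x)}z^Bz^{\lambda-\ell(y)+n\theta}.$$

Hence

$$c\ge\ell(y)-(\lambda-\ell(x))-B-n\theta. \tag{A.2}$$

To reach suitable states we need some terminology. Given a *threshold* $\lambda$, the level $b$ is *open* for firm $i$ if $Q_i(b)>\lambda$, and *closed* otherwise.

Fix levels $q\le x\le q_W$. A *peak* is a profile in which one firm produces $q$ and all others produce $x$. A *raid* is a stretch of play that ends with its first peak and in which each firm produces a closed level at most once, that level being the one it produces in the peak. The *cost* of a raid is the sum of $\lambda-Q_i(b)$ over these uses of closed levels.

**Property 4.** *Let $\bar b\le q$ and $\bar b<x$. Start in a state in which all levels above $\bar b$ are closed for all firms. Assume the following.*

$(*)$ *If a profile that is not a peak arises from a peak by replacing some entries by levels at most $\bar b$, then every firm that produces $q$ or $x$ in it earns more than $\lambda$.*

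*Then there is a set $F$ of raids with $E[z^{-\mathrm{cost}}\mathbf 1_F]\gtrsim1$ such that:*

*(a) if $q$ is initially open for some firm, the firm that produces $q$ in the peak produces no closed level;*

*(b) otherwise, every firm produces each of its initially open levels at least once.*

By the Markov property, these expectations multiply over successive raids. A bounded number of raids whose total cost is always at most $B$ is therefore completed with probability $\gtrsim z^B$.

Theorem 4 follows directly from Properties 1 and 2.

### A.3. Proof of Theorem 1

Take $y=q_C$ and $x=y+h$, so that $q_N\le x\le q_W$. Put $\delta=q_N-y\le h$ and $\eta=x-q_N\ge0$. By Property 2 with $\rho=1$ and by (A.1), the state $s_x$ satisfies

$$Q_i(y)\ge\pi(y;x)=\ell(x)+v(\eta+\delta)(n\eta-\delta)\ge\ell(x)-v\delta^2 .$$

Since $y>q_M$, we have $\ell(x)<\ell(y)$. Apply (A.2) with $\lambda=\ell(x)$, $B=0$ and $\theta=v\delta^2$. Using $\ell(y)=v(q_N-\delta)(q_N+n\delta)$, we obtain

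$$c\ge\pi_N+v\delta\big((n-1)q_N-2n\delta\big)=\pi_N+2nv(q_N-q_C)(q_C-q_M).$$

Property 1 completes the proof. □

### A.4. Proof of Theorem 2

For small $\eta>0$, let $J=[q_N-\rho\eta,\,q_N+2\eta]$. There are constants $D\ge d>0$ and $L>0$, independent of $\eta$ and of the grid, such that with $\xi=L\eta$ and $j\ne i$,

$$\Big|\frac{\partial\pi_i}{\partial a_i}\Big|\le\xi,\qquad \frac{\partial\pi_i}{\partial a_j}\le-d,\qquad |\pi_i(a)-\pi_j(a)|\le D|a_i-a_j|\qquad\text{on }J^n, \tag{A.3}$$

$$\pi_i(a)-\min_j\pi_j(a)\ge d\,(a_i-\min_ja_j)\qquad\text{if all }a_j\le q_N+2\eta. \tag{A.4}$$

The first inequality uses the first-order condition at $q_N$. The others follow from (3).

Take $\eta$ so small that $\xi\le d/4$, and let $h\le\rho\eta/2$. Choose levels

$$x\in[q_N+\eta,\,q_N+2\eta],\qquad y\in[q_N-\rho\eta,\,q_N-\rho\eta/2].$$

Put $G=x-y\le3\eta$ and $\kappa=d/(3D)$.

**Property 5.** *Let $0<\gamma<\gamma'\le\min((1+\kappa)\gamma,G)$ and $\lambda=\ell(x)+\xi\gamma'$. Suppose that all levels above $x-\gamma$ are closed for all firms. Call a firm unfinished if it has an open level in $(x-\gamma',x-\gamma]$. Then Property 4 applies with $q=x$ and $\bar b=x-\gamma$. If some firm is unfinished, the raids can be chosen so that each reduces the number of unfinished firms.*

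Let $\gamma_0=h$ and $\gamma_{m+1}=\min((1+\kappa)\gamma_m,G)$, stopping when $G$ is reached. In $s_x$, all levels above $x-\gamma_0$ have Q-values at most $\ell(x)$.

Suppose that all levels above $x-\gamma_m$ have Q-values at most $\ell(x)+\xi\gamma_m$. By Property 5, at most $n$ raids establish the same statement for $m+1$. Each of these raids starts and ends with $Q_i(x)=\ell(x)$ for all $i$, so it costs $n\xi\gamma_{m+1}$. The total cost over all $m$ is at most

$$B=n^2\xi\sum_{m\ge1}\gamma_m\le n^2\xi G(2+1/\kappa).$$

At the end, all levels above $y$ have Q-values at most $\lambda=\ell(x)+\xi G$. No level above $x$ has been produced. Property 2, (G1) and (G3) therefore give $Q_i(y)\ge\pi(y;x)>\ell(x)$.

Since $\ell'(q_N)<0$, there is a constant $c_1>0$ with $\ell(y)\ge\pi_N+c_1\eta$ for small $\eta$. Also $\ell(x)<\pi_N$, so $\lambda<\ell(y)$ for small $\eta$. Now (A.2) with $\theta=\xi G$ gives

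$$c\ge\pi_N+c_1\eta-c_2\eta^2,$$

where $c_1$ and $c_2$ do not depend on the grid. Fix $\eta$ so small that $\varepsilon=c_1\eta-c_2\eta^2$ is positive, and put $h_0=\rho\eta/2$. □

### A.5. Proof of Theorem 3

Put $x=q_W=Y_W/n$ and $M(S)=p(Y_W-S)-w$. Thus $M(S)$ is the profit per unit when total output falls short of $Y_W$ by $S$. It is strictly increasing, with $M(0)=0$ and $M'(0)>0$.

Fix $\delta\in(0,1/4)$ and assume $x/h\ge12/\delta$. Take any level $y$ with $(\frac12+\delta)x\le y\le x-3h$.

*Step 1: an inequality.* For all large $n$, uniformly in the grid,

$$(x-\omega)M(\omega+\gamma^\circ)>xM(\gamma) \tag{A.5}$$

whenever $h\le\gamma^\circ\le x$, $0\le\gamma\le\omega\le x-y$ and $\gamma\le\max((1+\delta)\gamma^\circ,\gamma^\circ+h)$.

This is clear if $\gamma=0$. For large $n$, the ratio $M(S)/S$ varies on $(0,2x]$ by a factor less than $1+\delta$. So it suffices to prove

$$(x-\omega)(\omega+\gamma^\circ)\ge(1+\delta)x\gamma .$$

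If $\omega+\gamma^\circ\ge(2-\delta)\gamma$, this follows from $(\frac12+\delta)(2-\delta)\ge1+\delta$. Otherwise $\gamma^\circ<(1-\delta)\gamma$, which forces $\gamma\le\gamma^\circ+h$ and $\gamma<h/\delta$. Then $\omega<2\gamma<x/6$ and $\gamma^\circ\ge\gamma/2$. The left side is at least $\frac56x\cdot\frac32\gamma\ge(1+\delta)x\gamma$.

*Step 2: a sequence of raids.* Put $\Gamma=x-y-h$. Define

$$\gamma_0=h,\qquad \gamma_{m+1}=\min\big(\Gamma,\ \gamma_m+h\max(1,\lfloor\delta\gamma_m/h\rfloor)\big),$$

stopping when $\Gamma$ is reached. Every increment but the last is at least $\delta\gamma_m/2$, so $\sum_m\gamma_m\le(2+2/\delta)x$.

Call $b\in(y,x)$ *spent* for firm $i$ if $Q_i(b)=\pi(b;x)=bM(x-b)$. We proceed in phases $m=0,1,\dots$. During phase $m$ the threshold is $\lambda=xM(\gamma)$, where $\gamma\le\gamma_{m+1}$ and $\max(\gamma,h)\ge\gamma_m$. Between raids, the following hold for every firm.

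(i) The level $x$ is closed, all higher levels have Q-values at most zero, and all levels in $(x-\gamma,x)$ are spent.

(ii) Every $b\in(y,x)$ is spent or satisfies $Q_i(b)\ge bM(x-b+\gamma_m)$.

By Property 2, these conditions hold in $s_x$ with $m=0$ and $\gamma=0$. Together with (A.5), they imply that every closed level in $(y,x)$ is spent. Conversely, a spent level that is at least $x-\gamma$ is closed.

If some level that is at least $x-\gamma_{m+1}$ is open for some firm, let $q$ be the highest such level. Otherwise let $q=x-\gamma_{m+1}$. In both cases $\max(\gamma,h)\le x-q\le\gamma_{m+1}$.

Apply Property 4 with $\bar b=q$. To check $(*)$, consider one of the profiles mentioned there. A firm producing $x$ earns more than $xM(x-q)\ge\lambda$. A firm producing $q$ has a rival producing at most $q$, so it earns at least $qM(2(x-q))$. This exceeds $xM(x-q)$ by (A.5).

After the raid, replace $\gamma$ by $x-q$. The levels in $(q,x)$ were closed, hence spent, and they have not been used. So (i) persists. In each use of a level $b\in(y,x)$, either all rivals produced $x$ or some rival produced at most $q\le x-\gamma_m$. So (ii) persists.

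A raid of type (a) closes $q$ for a firm that had it open, and it leaves every previously closed level closed. After boundedly many such raids, a raid of type (b) occurs, with $q=x-\gamma_{m+1}$. In that raid, every unspent level in $(y,x)$ is used again, since it is open. Hence (ii) now holds with $\gamma_{m+1}$, and the next phase can begin.

After the last phase, $\gamma=\Gamma$ and all levels in $(y,x)$ are spent and closed. We add one raid with $q=x$ and $\bar b=y$. Condition $(*)$ holds because $xM(x-y)>xM(\Gamma)$. This raid ends with $[x]$ and leaves $Q_i(x)=0$ for every firm.

*Step 3: the total cost.* A closed level $q<x$ is used once per phase. Its Q-value is nonnegative, so this costs at most $xM(\gamma_{m+1})$. These costs sum to $O(x^2/\delta)$.

Now consider the uses of $x$. A firm that produces $x$ in a peak with $q<x$ leaves with $Q_i(x)$ equal to the new threshold. The same equality holds in $s_x$. The cost of the firm's next use of $x$ is therefore the sum of the threshold increases that follow the intervening raids. In each of those raids, it was the one firm producing $q$ in the peak. Each increase is thus charged to at most one firm, and these costs sum to at most $xM(\Gamma)$.

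The total cost is therefore at most $B=O(x^2/\delta)$, with a constant that depends only on $p$ and $w$.

*Step 4: conclusion.* For large $n$, the function $bM(x-b)$ decreases on $[y,x]$, since its derivative is $M'(0)(x-2b+o(x))$. In the final state, all levels above $y$ therefore have Q-values at most

$$\lambda=\pi(y;x)=O(x^2).$$

Property 2 and (G1) give $Q_i(y)\ge\lambda$, and $\lambda<\ell(y)$. Hence (A.2) with $\theta=0$ yields

$$nc\ge ny\,(p(ny)-w)-O\big(1/(\delta n)\big).$$

The permitted values of $ny$ have spacing $Y_Wh/x$ and fill $[Y_W/2,Y_W]$ as $\delta$ and $h/x$ tend to zero. Choose $\delta$ small, and then $K_0$ and $n_0$ large. A suitable $y$ gives $nc\ge(1-\varepsilon)\Pi^*$. □

## Appendix B. Proofs of Properties 1–5

We prove the properties in the order 1, 3, 4, 5, 2. Each proof uses only those before it.

### B.1. Proof of Property 1

Conditioning on the state gives, under the stationary distribution,

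$$C=E\big[\mathbf 1\{a_i=b\}\,z^{Q_i(b)}\big].$$

The distribution of $Q_i(b)$ is the same before and after a transition. Hence, for every number $r$,

$$\Pr(a_i=b,\ Q_i(b)=r)=\Pr(a_i=b,\ \pi_i(a)=r). \tag{B.1}$$

This proves (5), and so $\mu(a)\le Cz^{-\pi_i(a)}$ for all $i$ and $a$. Since there are finitely many profiles, there is a $g>0$ such that $\mu(a)=O(z^g)$ whenever $\min_i\pi_i(a)<c$.

Now let $\alpha\le1$ be general, and let $s_t\in\mathcal S$ list the profit that each level earned when it was last used. The Q-values are bounded, so almost surely every level is used infinitely often. Let $\zeta$ be $1-\alpha$ times one plus the range of profits. By (2), every Q-value eventually stays within $\zeta$ of the corresponding entry of $s_t$. The conditional probability of each profile is then within a factor $z^{\pm2n\zeta}$ of its probability in $s_t$ under $\alpha=1$.

By the strong law for bounded martingale differences, every limit point of the empirical distribution of $(s_t,a_t)$ is stationary for a chain on $\mathcal S$ whose choice probabilities obey the same bounds. This chain has the same recurrent class as the chain with $\alpha=1$.

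We use the tree formula for an irreducible finite chain (Freidlin and Wentzell, 1984, Chapter 6, Lemma 3.1). It states that the stationary probability of a state is proportional to the sum, over spanning trees directed toward that state, of the products of the transition probabilities along the edges. It follows that every limit frequency of $a$ is at most $z^{-4n\zeta|\mathcal S|}\mu(a)$. Choose $\alpha_0$ so that $4n\zeta|\mathcal S|<g$ for all $\alpha>\alpha_0$. □

### B.2. Stopped play

Start in a state with Q-values $Q_i(b)$. Let $T$ be the first period in which the state and the profile satisfy a given stopping condition. In all applications, $T$ has finite mean. Let $N(a)$ be the expected number of plays of $a$ strictly before $T$. Define firm $i$'s expected clock time by

$$\tau_i=E\sum_{t\le T}k_{i,t}=E\sum_{t\le T}\mathbf 1\{a_{i,t}=b\}\,z^{Q_{i,t}(b)} .$$

The second equality holds for every $b$. At each use of $b$ after the first, its Q-value is the profit from the previous use. Therefore

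$$\tau_i\le z^{Q_i(b)}+\sum_{a:\,a_i=b}N(a)z^{\pi_i(a)}, \tag{B.2}$$

$$\tau_i\ge(N(a)-1)\,z^{\pi_i(a)}\qquad\text{for every }a. \tag{B.3}$$

Given a threshold $\lambda$, call firm $j$ *active* if $\tau_j\gtrsim z^\lambda$ and $\tau_j\gtrsim\tau_i$ for all $i$. If no firm is active, every $\tau_i$ is $o(z^\lambda)$. We make three observations.

**(O1)** Let $j$ be active, and let $b$ be a level that is open for $j$ and earns $j$ more than $\lambda$ whenever it is used before $T$. By (B.2), there is a profile $a$ with $a_j=b$ and $N(a)z^{\pi_j(a)}\gtrsim\tau_j$. Then $N(a)\to\infty$, and (B.3) gives

$$\tau_i\gtrsim\tau_j\,z^{\pi_i(a)-\pi_j(a)}\qquad\text{for all }i. \tag{B.4}$$

So $j$ has the lowest profit in $a$, and every firm with the same profit is active. We call $a$ a *typical profile* for $(j,b)$. It occurs before $T$.

**(O2)** Suppose that $b$ is closed for $i$ and that its use by $i$ stops play. The probability of this use is $\tau_iz^{-Q_i(b)}\le\tau_iz^{-\lambda}$. If no firm is active, it tends to zero.

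**(O3)** Let $j$ be active, and let $b$ be a closed level whose use by $j$ stops play. Assign a fallback level to each other firm. A *move* of $j$ to $b$ is the event that, in period $T$:

- firm $j$ produces $b$;
- every other firm that has an open level produces an open level;
- every remaining firm produces its fallback level.

The cost of the move is the sum of $\lambda-Q$ over the closed levels produced in it.

A firm with an open level produces one with probability at least $1/|A|$. A firm $i$ without one produces a given level $b'$ with probability at least $z^{\lambda-Q_i(b')}/|A|$. Summing over periods gives

$$E[z^{-\mathrm{cost}}\mathbf 1_{\mathrm{move}}]\ge|A|^{1-n}\tau_jz^{-\lambda}\gtrsim1 .$$

### B.3. Proof of Property 3

Stop when some firm produces a closed level that is at least $y$. Before then, all levels produced are at most $y$, so $y$ earns at least $\ell(y)>\lambda$. Play stops with probability one, so (O2) shows that some firm $j$ is active.

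If $y$ is open for $j$, then (G2) shows that the typical profile for $(j,y)$ is $[y]$. Hence $N([y])\gtrsim z^{\lambda-\ell(y)}$.

Otherwise, let $j$ move to $y$, with fallback level $y$, and start again. Each firm that produces a closed $y$ in this move adds at most $\theta$ to the cost and has $y$ open from then on. The first case is therefore reached after at most $n$ moves, at total cost at most $n\theta$. □

### B.4. Proof of Property 4

We build the raid in steps. Say that a firm *has moved* once it has produced a closed level. By $(*)$, that level then stays open until the peak. In case (a), we maintain the condition that some firm that has not moved has $q$ open. By $(*)$, it too stays open until the peak.

Each step stops at the first period in which one of the following happens:

- a closed level is produced;
- some firm earns at most $\lambda$;
- some firm uses a level for the first time in this raid;
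- a peak is played.

Suppose that no firm is active. By (O2), with probability tending to one, only open levels are produced when the step stops. The step then closes a level, uses a level for the first time, or ends the raid. This can happen only boundedly often.

Suppose instead that some firm $j$ is active. We establish three facts.

*Firm $j$ has already used all its open levels.* An unused open level $b$ would give $\tau_j\le z^{Q_j(b)}=o(z^\lambda)$ by (B.2).

*Firm $j$ has not moved.* If it had moved to $x$, the typical profile for $(j,x)$ would be $[x]$ by (G2). For $q=x$ this is a peak, which cannot occur before the step stops. For $q<x$ it is impossible, because at most $n-1$ firms move to $x$ in our construction. If $j$ had moved to $q<x$, which happens only in case (b), the only open level at least $q$ for any other firm would be $x$. The typical profile for $(j,q)$ would again be a peak.

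*In case (a), some other firm that has not moved has $q$ open.* This is clear if $q$ is closed for $j$. Otherwise, the typical profile for $(j,q)$ has all entries in $\{q,x\}$ and is not a peak. So another firm produces $q$ in it and has $q$ open. That firm earns the same as $j$, so it is active and hence has not moved.

Now let $j$ move, together with all firms that have no open level. In case (a), they all move to $x$, and the third fact preserves the required condition. In case (b), they all move to $x$ unless they are the last firms to move, in which case $j$ moves to $q$ instead.

There are boundedly many steps, so (O2) and (O3) give $E[z^{-\mathrm{cost}}\mathbf 1_F]\gtrsim1$. In case (a), the firm that has not moved produces $q$ in the peak. In case (b), every firm has moved by the end. When it moved, it was active or had no open level, so it had used all its initially open levels. □

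### B.5. Proof of Property 5

Put $\Delta=D(\gamma'-\gamma)$. The choices of $\xi$ and $\kappa$ give $\xi\gamma'+\Delta\le\frac23d\gamma$. By (G1) and (A.3), if all levels are at most $x$ and some rival produces at most $x-\gamma$, a firm producing $x$ earns at least

$$\ell(x)+d\gamma>\lambda+\Delta. \tag{B.5}$$

This proves $(*)$.

Consider the raids constructed in Section B.4. We claim that if an active firm $j$ is unfinished, then another unfinished firm has not moved. The claim implies the result. An unfinished firm moves only as the selected active firm, so the last unfinished firm that has not moved cannot move while it is unfinished. Yet all firms have moved when the raid ends, and no finished firm becomes unfinished.

To prove the claim, let $b\in(x-\gamma',x-\gamma]$ be open for $j$, and let $a$ be a typical profile for $(j,b)$. By (G2), all its entries lie in $[b,x]\subset J$. By (A.3),

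$$\pi(b;x)\le\lambda<\pi_j(a).$$

So some rival $k$ produces less than $x$ in $a$. Its level is open and lies in $[b,x-\gamma]$. Hence $k$ is unfinished. By (A.3) and (B.4),

$$\tau_k\gtrsim\tau_jz^\Delta\gtrsim z^{\lambda+\Delta}.$$

Suppose that $k$ has moved. By (B.5), its Q-value for $x$ and all its profits from $x$ before the step stops exceed $\lambda+\Delta$. Then (B.2) gives a profile $a'$ with $a'_k=x$, $N(a')z^{\pi_k(a')}\gtrsim\tau_k$ and $N(a')\to\infty$.

Since $j$ has not moved, $a'_j\le x-\gamma$. By (A.4), some firm $i$ earns at least $d\gamma$ less than $k$ in $a'$. Now (B.3) gives

$$\tau_i\gtrsim\tau_kz^{-d\gamma}\gtrsim\tau_jz^{\Delta-d\gamma}.$$

As $\Delta<d\gamma$, this contradicts the fact that $j$ is active. □

### B.6. Proof of Property 2

*The Walrasian level.* Take $\lambda=0$. Mark each transition in which some firm produces a closed level or earns at most zero, and stop at the first marked transition.

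The stationary probability of a marked transition is $\asymp C$. For the lower bound, the level $0$ is always closed and is produced with probability $C$. For the upper bound, each level is produced while closed with probability at most $C$, and (5) covers the nonpositive profits.

Call a state *heavy* if marked transitions ending in it have stationary probability $\asymp C$. Heavy states exist. The counting rule gives three facts about play started in a heavy state.

(H1) Any state that is reached with probability $\gtrsim1$ when play stops is heavy.

(H2) The probability of stopping at a price below $w$ tends to zero. Such a profile gives some firm a negative profit, so its stationary probability is $o(C)$.

(H3) An active firm $j$ has $Q_j(b)\ge0$ for all $b\le q_W$.

To prove (H3), suppose that $Q_j(b)=r<0$. Firm $j$ then uses $b$ with probability $\tau_jz^{-r}\gtrsim z^{-r}$, so the left side of (B.1) is $\gtrsim Cz^{-r}$. But whenever $b$ earns $r$, the price is below $w$, so some rival produces more than $q_W$ and earns less than $r$. By (5), the right side of (B.1) is $o(Cz^{-r})$, a contradiction.

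By (H3), an active firm can move to any closed level in $(0,q_W]$ at zero cost, with fallback level $0$.

Consider the heavy states that minimize the number of open pairs $(i,b)$ with $b>q_W$. From such a state we can step to another heavy state in one of two ways.

- If no firm is active, then by (O2) and (H2) play stops, with probability tending to one, with only open levels produced and with the price equal to $w$.
- If $j$ is active, it has no open level $b\ge q_W$. Indeed, a typical profile for $(j,b)$ would have positive profits, so $j$ would be the smallest producer and total output would be at least $Y_W$, which is impossible. We let $j$ move to $q_W$. By (H2), we may take the price to be at least $w$.

Neither step opens a level above $q_W$, so the new state is again a minimizer.

If the price in the step equals $w$, all levels produced become closed. By minimality, none exceeds $q_W$, so the profile is $[q_W]$. If the price exceeds $w$, the step opens $q_W$ for one more firm and closes nothing. Hence any $n+1$ successive steps include a play of $[q_W]$.

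Suppose that some firm has an open level above $q_W$. It is never active and never uses its fallback level. After one play of $[q_W]$, it therefore never produces $q_W$ again, which is a contradiction. So the minimum is zero, and there are heavy states in which all levels at least $q_W$ are closed.

Among these, choose a state $s$ with the largest number of open pairs. Its open levels give a price above $w$, so the first kind of step is impossible and some firm $j$ is active. Every active firm has all levels in $(0,q_W)$ open, since a move to a closed one would increase the number of open pairs. By (G2), the typical profile for $(j,q_W-h)$ is $[q_W-h]$. Thus all firms are active. In $s$, therefore, every firm has exactly the levels in $(0,q_W)$ open, and $Q_i(q_W)=0$ by (H3).

Apply Property 4 to $s$ with $q=x=q_W$ and $\bar b=q_W-h$. Condition $(*)$ holds because the price exceeds $w$ before the peak. The raid has cost zero and contains at most $n+1$ marked transitions. In it, every firm uses every level in $(0,q_W)$, and it ends with $[q_W]$. Since there are finitely many states, the counting rule gives the required $s_{q_W}$.

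*The induction step.* Let $q_N\le x<q_W$, and assume the result for $x^+=x+h$. Start in $s_{x^+}$, put $\lambda=\ell(x^+)$, and stop when a level above $x$ is produced. Let

$$I=A\cap[q_N-\rho(x^+-q_N),\,x].$$

All levels above $x$ are closed. By (G3), every $b\in I$ is open, since $Q_i(b)\ge\pi(b;x^+)>\lambda$. Also $\ell(x)\ge\pi(x;x^+)>\lambda$. As in the first case of Section B.3,

$$N([x])\gtrsim z^{\lambda-\ell(x)}.$$

Fix a firm $i$ and a level $b\in I$, and stop also at $i$'s first use of $b$. Then $\tau_i\le z^{Q_i(b)}=o(z^\lambda)$. By (B.3), the expected number of plays of $[x]$ before that moment is $o(z^{\lambda-\ell(x)})$.

So, in expectation, $\gtrsim z^{\lambda-\ell(x)}$ plays of $[x]$ occur after every firm has used every level in $I$. By (G1), each of them ends in a state with the stated Q-values. Apply the counting rule with the plays of $[x^+]$ marked. For one such state, it gives stationary probability

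$$\gtrsim Cz^{-\lambda}z^{\lambda-\ell(x)}=Cz^{-\ell(x)}.\qquad\square$$

## Appendix C. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The Q-values attached to a memory state are used and changed only when that state is visited. The process can therefore be built from independent memoryless processes, one for each memory state, each advanced by one period when its state is visited. The overall proportion of periods with a low profit is a weighted average of the proportions in these processes. States visited only finitely often contribute nothing in the limit, and the bound of Section 3 applies to all the others. □

**Proof of Proposition 2.** Use $a_i=-p_i$ as the action, with $q_N=-p_N$ and $q_W=-p_W$. Apart from symmetry and smoothness, the proof of Theorem 2 uses only (G1)–(G3), (A.3), (A.4) and the case $x=q_W$ of Property 2.

Conditions (G1) and (A.3) are immediate. If firm $j$ has the highest price and $p_j>p_i$, then

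$$\pi_i-\pi_j=(p_j-p_i)\Big(p_i+p_j-1-\frac{\sigma}{n-1}\sum_{k\ne i,j}p_k\Big)>(p_j-p_i)\Big(\frac{p_i}{p_W}-1\Big).$$

This gives (G2) and (A.4).

Suppose that all rivals charge $p'=p_N-\eta$ with $\eta>0$. Charging $p''\in(p',p_N+\rho\eta]$ instead of $p'$ gains

$$(p''-p')(1+\sigma p'-p'-p'')\ge(p''-p')(1-\sigma-\rho)\eta .$$

So (G3) holds for $\rho<1-\sigma$.

Finally, $q_W$ is now the largest action. Consider (5) with $b=q_W$. By (G2) and the bound $\mu(a)\le Cz^{-\min_j\pi_j(a)}$, every term other than that of $[q_W]$ is $o(C)$. Hence $\mu([q_W])\asymp Cz^{-\ell(q_W)}$. By (G1), every state reached by playing $[q_W]$ has the Q-values required in Property 2. □
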